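\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\tr}{tr}

\title{A Least-Squares Proof of Global Convergence for Alecton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Sa, Olukotun, and R\'e showed that Alecton, a stochastic gradient method
for low-rank matrix problems, converges from a random starting point under a
second-moment condition on the samples. We give a short, self-contained proof
of their theorem, for all ranks and with the same constants. We measure the
error of an iterate by the optimal value of a least-squares problem, and we
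bound the next error by reusing the current minimizer. Analyzing a step then
comes down to expanding a square. The proof also removes their restriction on
the rank of the samples, and it shows that the $1/t$ term in their failure
bound can be dropped after an explicit number of steps.
\end{abstract}

\section{Introduction}

Given independent samples of a random symmetric matrix $\tilde A$, consider
the factorized problem~\cite{burer}
\begin{equation}
  \label{eqnProblem}
  \begin{array}{ll}
    \mbox{minimize} & \E\,\|\tilde A - YY^T\|_F^2 \\
    \mbox{subject to} & Y \in \R^{n \times p}.
  \end{array}
\end{equation}
This problem is non-convex and has suboptimal stationary points. Even so,
De Sa, Olukotun, and R\'e~\cite{desa} gave a global convergence rate for a
version of stochastic gradient descent (SGD) on (\ref{eqnProblem}), which they
named Alecton.

Their proof follows a ratio of two determinants along the iteration. It uses
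eleven lemmas, including determinant update formulas, a bound for rational
functions, and two applications of optional stopping. The update formulas
require that $p = 1$ or that every sample has rank one.

In this paper, we replace the ratio by a minimum of quadratic functions. This
has three consequences.
\begin{itemize}
  \item The main theorem of~\cite{desa} follows from two elementary lemmas,
    one about a single step and one about the starting point. The tools are
    the polar decomposition, the normal equations, and Jensen's inequality.
  \item The rank of the samples plays no role. For example, the theorem now
    applies to rectangular matrix completion with $p > 1$
    (Section~\ref{secExamples}).
  \item The failure bound of~\cite{desa} has the form $Z_p(\gamma) + t_0/t$.
    We find that $Z_p(\gamma)$ alone is a bound once $t \ge 2t_0 + 1$.
\end{itemize}

\subsection{Related Work}

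The main loop of Alecton is Oja's iteration~\cite{oja}, which has been analyzed
many times since~\cite{desa}. The shortest arguments we know are for $p = 1$.
De Sa et al.~\cite{wild} recast that case, for entrywise samples, in terms of a
single supermartingale. Jain et al.~\cite{jain} bound moments of the product of
the update matrices. Gu et al.~\cite{gu} compare this product with its mean by
a majorization argument; they need only second moments and no eigengap, and
they leave $p > 1$ open.

For general $p$, Allen-Zhu and Li~\cite{allenzhu} treat bounded rank-one
samples. Huang, Niles-Weed, and Ward~\cite{huang} treat bounded samples of any
rank using matrix concentration. Both analyses have two phases and must control
the inverse of a random matrix. Recently, Pham, Rinaldo, and Sarkar~\cite{pham}
reduced general $p$ to $p = 1$, for bounded rank-one samples, by passing to an
exterior power. In their own settings, the
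papers~\cite{jain,gu,allenzhu,huang,pham} obtain near-optimal rates for the
last iterate, which we do not attempt. Their results do not contain the theorem
of~\cite{desa}, which allows $p > 1$ with only two moments.

Several of our ingredients are borrowed. From~\cite{desa} we take the idea of
giving extra weight to the leading eigenspace and running a martingale argument
until success. Up to scale and the choice of weight, our potential equals a
trace, called $\phi_k$, that appears there as an intermediate quantity. Its
unweighted version is the sum of squared sines of the principal angles, used in
the local analyses of Shamir~\cite{shamir} and Tang~\cite{tang}. Reusing a
minimizer is a familiar device in optimization, for instance with the
Procrustes distance~\cite{tu} and the Moreau envelope~\cite{davis}. What we add
is the least-squares form of the potential, in which the basis of the iterate
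is a free variable, and the observation that its normal equations supply the
whole one-step estimate.

\section{Algorithmic Derivation}

We briefly recall how Alecton arises in~\cite{desa}. An SGD step on
(\ref{eqnProblem}), preconditioned on the right, can be written as
\[
  Y - \eta\,(YY^TY - \tilde A Y)(I + \eta Y^TY)^{-1}
  = (I + \eta \tilde A)\,Y\,(I + \eta Y^TY)^{-1}.
\]
The last factor does not affect the column space, so it can be dropped if the
scale is estimated separately. The resulting algorithm has two phases, and
every sample in it is drawn independently.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (Alecton~\cite{desa}), with step size $\eta > 0$.

\smallskip
\emph{Angular phase.} Draw $Y_0$ uniformly among the $n \times p$ matrices with
orthonormal columns. For $0 \le k < K$, set
$Y_{k+1} = (I + \eta \tilde A_k) Y_k$. Let $\hat Y = Y_K (Y_K^T Y_K)^{-1/2}$.

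\smallskip
\emph{Radial phase.} With $L$ new samples, form
$\bar R = L^{-1} \sum_{l=1}^{L} \hat Y^T \tilde A'_l \hat Y$. Output
$\hat Y \bar R^{1/2}$.
\end{minipage}}
\end{center}

\paragraph{Analysis}
The update is linear in $Y_k$, but a measure of error should depend only on the
column space of $Y_k$. The usual measures achieve this through an inverse or a
quotient, which then has to be expanded in the noise. We achieve it by
minimizing over all matrices $Y_k S$. Since any choice of $S$ gives an upper
bound, we may keep $S$ fixed during a step, and the bound is then a quadratic
polynomial in the sample.

\section{Convergence Analysis}

The definitions and conditions below are those of~\cite{desa}. Let
$A = \E \tilde A$ have eigenvalues $\lambda_1 \ge \cdots \ge \lambda_n$ and
orthonormal eigenvectors $u_1, \ldots, u_n$. Fix $q$ with $p \le q < n$ and
$\Delta = \lambda_q - \lambda_{q+1} > 0$, let $U = \sum_{i \le q} u_i u_i^T$,
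and fix a tolerance $0 < \epsilon \le 1$.

\begin{definition}
  A matrix $Y \in \R^{n \times p}$ is \emph{successful} if it has rank $p$ and
  $\|UYz\|^2 \ge (1 - \epsilon)\|Yz\|^2$ for all $z \in \R^p$. The
  \emph{failure event} $F_t$ is the event that no $Y_k$ with $k < t$ is
  successful.
\end{definition}

\begin{condition}[Variance]
  For all $y \in \R^n$ and all symmetric $Q \succeq 0$ with $QA = AQ$,
  \[
    \E\big[y^T \tilde A^T Q \tilde A y\big] \le \sigma_a^2 \tr(Q) \|y\|^2
    \qquad\text{and}\qquad
    \E\big[(y^T \tilde A y)^2\big] \le \sigma_r^2 \|y\|^4 .
  \]
\end{condition}

\begin{condition}[Step Size]
  The rescaled step size satisfies
  \[
    \gamma := \frac{2 n \sigma_a^2 p^2 (p + \epsilon)}{\Delta \epsilon}\,\eta
    \le 1 .
  \]
\end{condition}

\begin{definition}
  With $R$ a $p \times p$ matrix of independent standard normal entries, let
  \[
    Z_p(\gamma)
    = 2\Big(1 - \E\Big[\det\big(I + \gamma p^{-1}(R^TR)^{-1}\big)^{-1}\Big]\Big).
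  \]
\end{definition}

\begin{theorem}
  \label{thmMain}
  Suppose that the variance and step size conditions hold, and let
  \[
    t_0 = \frac{4 n \sigma_a^2 p^2 (p + \epsilon)}{\Delta^2 \gamma \epsilon}
    \log\left(\frac{n p^2}{\gamma q \epsilon}\right).
  \]
  In the angular phase, for every integer $t \ge 1$,
  \begin{equation}
    \label{eqnAngular}
    \Prob(F_t) \le Z_p(\gamma) + \frac{t_0}{t},
  \end{equation}
  and moreover
  \begin{equation}
    \label{eqnSharper}
    \Prob(F_t) \le Z_p(\gamma)
    \qquad\text{if}\qquad
    \Big(1 - \frac{\gamma}{2p^2}\Big)(t - 1) \ge t_0 .
  \end{equation}
  In the radial phase, given any $\hat Y$ with orthonormal columns and any
  $\psi > 0$,
  \begin{equation}
    \label{eqnRadial}
    \Prob\big(\|\bar R - \hat Y^T A \hat Y\|_F^2 \ge \psi\big)
    \le \frac{p^2 \sigma_r^2}{L \psi}.
  \end{equation}
\end{theorem}

Theorem~1 of~\cite{desa} consists of (\ref{eqnAngular}) and (\ref{eqnRadial}),
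under the extra hypothesis that $p = 1$ or that the samples have rank one.

As in~\cite{desa}, we have posed the problem for symmetric samples, but some of
the examples there are symmetric only in expectation. Our proof of
(\ref{eqnAngular}) and (\ref{eqnSharper}) covers such samples without change.
For them, (\ref{eqnRadial}) holds with $\bar R$ replaced by its symmetric part
(see Appendix~\ref{appNegative}).

\subsection{Martingale Technique}
\label{ssTechnique}

We describe the argument here and give the details in
Appendices~\ref{appMain} and~\ref{appLemmas}. Let
\[
  \kappa = \frac{\gamma}{p^2}, \qquad
  b = \frac{n}{\kappa q}, \qquad
  W = I + 2bU,
\]
and give $\R^{n \times p}$ the inner product
$\langle X, X' \rangle_W = \tr(X^T W X')$. Call $V \in \R^{n \times p}$ a
\emph{target} if $V^TV = I$ and $UV = V$. Our potential measures how well the
columns of $Y$ can fit a target:
\begin{equation}
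  \label{eqnPhi}
  \Phi(Y) = \min\big\{ \|V - YS\|_W^2 \;:\;
    V \text{ a target},\ S \in \R^{p \times p} \big\}.
\end{equation}
Let $(V, S)$ attain this minimum, and put $M = YS$. The same pair is feasible
after a step, so
\begin{equation}
  \label{eqnSquare}
  \begin{aligned}
  \E\,\Phi\big((I + \eta \tilde A)Y\big)
  &\le \E\,\|V - M - \eta \tilde A M\|_W^2 \\
  &= \Phi(Y) - 2\eta \langle V - M, AM \rangle_W
    + \eta^2\, \E\,\|\tilde A M\|_W^2 .
  \end{aligned}
\end{equation}
The eigengap controls the middle term, and the variance condition controls the
last. Together they show that $\Phi$ contracts in expectation by a factor
$\rho < 1$, as long as $\Phi(Y) \le b$ and $Y$ is not successful.

It follows that $\min\{1, \Phi(Y_k)/(b\rho^k)\}$, set to zero after success, is
a supermartingale. Once $b\rho^k \le \epsilon$, this process equals $1$ on
every run that has not succeeded. The failure probability is therefore at most
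its initial mean, which is at most $Z_p(\gamma)$.

\section{Application Examples}
\label{secExamples}

Theorem~\ref{thmMain} uses the same variance condition as~\cite{desa}, so the
applications given there carry over. We describe one in which removing the rank
hypothesis matters.

\subsection{Rectangular Entrywise Sampling}

Suppose that $B \in \R^{m \times m'}$ satisfies
$B_{ij}^2 \le \xi \|B\|_F^2/(mm')$ for all $i$ and $j$. To find its singular
vectors from uniformly random entries, De Sa et al.~\cite{desa} take
$n = m + m'$ and
\[
  \tilde A = mm' B_{ij}\,(e_i e_{m+j}^T + e_{m+j} e_i^T).
\]
As they observe, for all $w, y \in \R^n$,
\[
  \E\big[(w^T \tilde A y)^2\big]
  \le 2\xi \|B\|_F^2 \sum_{i,j}\big(w_i^2 y_{m+j}^2 + w_{m+j}^2 y_i^2\big)
  \le 2\xi \|B\|_F^2 \|w\|^2 \|y\|^2 .
\]
Summing over an eigendecomposition of $Q$, or taking $w = y$, gives the
variance condition with $\sigma_a^2 = \sigma_r^2 = 2\xi\|B\|_F^2$. The nonzero
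samples have rank two, so the original theorem applies only when $p = 1$.
Theorem~\ref{thmMain} applies for every $p$.

\section{Conclusion}

Writing the error as a least-squares value reduces the convergence of Alecton
to the expansion (\ref{eqnSquare}). The resulting proof treats every $p$ and
every sample rank in the same way, and it keeps the original constants. Like
the original theorem, ours bounds the time of first success. It would be
interesting to know whether the same potential gives short proofs of the sharp
last-iterate rates for Oja's iteration.

\appendix

\section{Negative Results}
\label{appNegative}

\paragraph{Non-symmetric Samples in the Radial Phase}
Suppose that only the mean $A$ is symmetric. Replacing $\tilde A$ by
$(\tilde A + \tilde A^T)/2$ changes neither $A$ nor $y^T \tilde A y$, and these
are all that the proof of (\ref{eqnRadial}) uses. So (\ref{eqnRadial}) holds
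for $(\bar R + \bar R^T)/2$, which equals $\bar R$ when $p = 1$.

For $\bar R$ itself the bound can fail, even with rank-one samples and an exact
$\hat Y$. Take $n = 3$ and $p = q = 2$. Let $(v, w)$ be a uniformly random
orthonormal basis, of either orientation, of a fixed plane, and let
$\tilde A = v(w + v/2)^T$. Then $A = U/4$, where $U$ projects onto the plane.
The variance condition holds with $\sigma_a^2 = 5/4$ and, for a uniform angle
$\theta$,
\[
  \sigma_r^2 = \E\big[\cos^2\theta \sin^2\theta + \tfrac14 \cos^4\theta\big]
  = \tfrac{7}{32}.
\]
Let $\hat Y$ span the plane and take $L = \psi = 1$. Since
$v^T(\tilde A - A)w = 1$, the left side of (\ref{eqnRadial}) is $1$, while the
right side is $7/8$.

\section{Comparison with Other Methods}

The table lists the scope and main tools of the analyses discussed in the
introduction.

\begin{center}
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
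Analysis & $p$ & Sample rank & Noise & Main tools \\ \hline
\cite{desa} & any & one, if $p > 1$ & two moments
  & determinant ratio, optional stopping \\
\cite{jain} & $1$ & any & bounded & moments of matrix products \\
\cite{gu} & $1$ & any & two moments & majorization, anti-concentration \\
\cite{allenzhu} & any & one & bounded & martingale concentration, two phases \\
\cite{huang} & any & any & bounded & matrix concentration, two phases \\
\cite{pham} & any & one & bounded & exterior powers, anti-concentration \\ \hline
This paper & any & any & two moments & normal equations, Jensen's inequality \\
\hline
\end{tabular}
\end{center}

Our route also avoids two steps of~\cite{desa} that need further justification.
The bound there on the expected stopping time applies an inequality for
unsuccessful iterates at the stopping time itself, when the iterate may be
successful. The initialization bound, for $q > p$, uses concavity of
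$G \mapsto \det(I + cG^{-1})^{-1}$. For $p \ge 2$ this fails along $G = sI$
with $s$ small.

\section{Proofs of Main Results}
\label{appMain}

\subsection{Preliminaries}

We keep the notation of Section~\ref{ssTechnique}. The definitions of $\gamma$
and $t_0$ give
\begin{equation}
  \label{eqnParams}
  0 < \kappa \le 1, \qquad
  b > \frac{1}{\kappa}, \qquad
  \eta \sigma_a^2 = \frac{\kappa \Delta \epsilon}{2n(p + \epsilon)}, \qquad
  t_0 = \frac{2}{\eta \Delta} \log \frac{b}{\epsilon}.
\end{equation}
We set $\rho = \exp\big(-(1 - \kappa/2)\,\eta\Delta/2\big)$.

The minimum in (\ref{eqnPhi}) is attained, because the targets form a compact
set and the matrices $YS$ form a linear subspace. The function $\Phi$ depends
only on the column space of $Y$. As an infimum of continuous functions, it is
measurable. We need two facts about it, both proved in
Appendix~\ref{appLemmas}.

\begin{lemma}[One Step]
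  \label{lemStep}
  If a fixed matrix $Y$ is not successful and $\Phi(Y) \le b$, then
  \[
    \Phi(Y) > \epsilon
    \qquad\text{and}\qquad
    \E\,\Phi\big((I + \eta \tilde A)Y\big) \le \rho\,\Phi(Y).
  \]
\end{lemma}

\begin{lemma}[Initialization]
  \label{lemInit}
  We have $\E \min\{1, \Phi(Y_0)/b\} \le Z_p(\gamma)$ and
  $\kappa \le Z_p(\gamma)$.
\end{lemma}

\subsection{Main Proofs}

\begin{proof}[Proof of the angular part of Theorem~\ref{thmMain}]
Define
\[
  x_k = \mathbf{1}_{F_k} \min\left\{1, \frac{\Phi(Y_k)}{b\rho^k}\right\}.
\]
Condition on $Y_0, \ldots, Y_k$, which determine whether $F_{k+1}$ occurs. If
it does not, then $x_{k+1} = 0 \le x_k$. If it does and
$\Phi(Y_k) \ge b\rho^k$, then $x_{k+1} \le 1 = x_k$. In the remaining case
Lemma~\ref{lemStep} applies to $Y_k$, and the conditional mean of $x_{k+1}$ is
at most $\rho\,\Phi(Y_k)/(b\rho^{k+1}) = x_k$. Hence $\E x_k$ is
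non-increasing.

Suppose that $(1 - \kappa/2)(t - 1) \ge t_0$, which is to say that
$b\rho^{t-1} \le \epsilon$. By Lemma~\ref{lemStep}, and because
$b > \epsilon$, every unsuccessful $Y$ has $\Phi(Y) > \epsilon$. So
$x_{t-1} = 1$ on $F_t$, and Lemma~\ref{lemInit} gives
\[
  \Prob(F_t) \le \E x_{t-1} \le \E x_0 \le Z_p(\gamma).
\]
This proves (\ref{eqnSharper}).

It remains to check that (\ref{eqnSharper}) applies whenever
(\ref{eqnAngular}) is not trivial. Since $Z_p(\gamma) \ge \kappa$, we may assume
that $t_0 < (1 - \kappa)t$, and in particular that $\kappa < 1$. The variance
condition with $Q = u_i u_i^T$ and $y = u_i$ gives
$\lambda_i^2 \le \E[(u_i^T \tilde A u_i)^2] \le \sigma_a^2$, so
$\Delta^2 \le 4\sigma_a^2$. By (\ref{eqnParams}), then,
$\eta\Delta \le 2\kappa/n \le \kappa$, and
\[
  (1 - \kappa)t > t_0 \ge \frac{2}{\kappa}\log\frac{1}{\kappa}
  \ge \frac{2}{\kappa}(1 - \kappa).
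\]
Thus $\kappa t/2 > 1$, and so
$(1 - \kappa/2)(t - 1) \ge (1 - \kappa)t + \kappa t/2 - 1 > t_0$.
\end{proof}

\begin{proof}[Proof of the radial part of Theorem~\ref{thmMain}]
The diagonal entries of $\hat Y^T \tilde A \hat Y$ have second moment at most
$\sigma_r^2$. So do the others: if $y$ and $y'$ are distinct columns of
$\hat Y$, then $v_\pm = (y \pm y')/\sqrt2$ are unit vectors, and by symmetry
\[
  y^T \tilde A y'
  = \tfrac12\big(v_+^T \tilde A v_+ - v_-^T \tilde A v_-\big).
\]
Each of the $p^2$ entries of $\bar R$ therefore has variance at most
$\sigma_r^2/L$. Since $\E \bar R = \hat Y^T A \hat Y$, Markov's inequality
gives (\ref{eqnRadial}).
\end{proof}

\section{Proofs of Lemmas}
\label{appLemmas}

\begin{proof}[Proof of Lemma~\ref{lemStep}]
Let $a = 2b + 1 \ge 3$, so that $W = aU + (I - U)$. Take a minimizer $(V, S)$
in (\ref{eqnPhi}), and write
\[
  M = YS, \qquad D = (I - U)M, \qquad d = \|D\|_F^2 .
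\]
Since $q \ge p$, there is a polar decomposition $UM = V'H$, with $V'$ a target
and $H \succeq 0$ symmetric. The objective depends on $V$ only through the term
$-2a \tr(V^TV'H)$, and $\tr(V^TV'H) \le \tr H$ with equality at $V = V'$. We
may therefore take $V = V'$, so that $M = VH + D$.

The normal equations for $S$ give $M^TW(V - M) = 0$. Written out, this yields
\begin{equation}
  \label{eqnNormal}
  D^TD = aH(I - H)
  \qquad\text{and}\qquad
  \Phi(Y) = \langle V, V - M \rangle_W = a \tr(I - H).
\end{equation}
The first identity forces $H \preceq I$. The second, with
$\Phi(Y) \le b < a/2$, then forces $H \succeq I/2$. Taking the trace of the
first identity, we get
\begin{equation}
  \label{eqnCompare}
  \Phi(Y)/2 \le d \le \Phi(Y).
\end{equation}
Also $aH \succeq 3H \succeq I + H$, so
\[
  M^TM = H^2 + aH(I - H) \succeq H^2 + (I + H)(I - H) = I .
\]
Hence $Y$ has rank $p$ and the same column space as $M$, and
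$\|Dz\|^2 \le d\|z\|^2 \le d\|Mz\|^2$ for all $z$. As $Y$ is not successful, we
must have $d > \epsilon$. With (\ref{eqnCompare}), this proves the first claim.

Now we bound the two terms in (\ref{eqnSquare}). Since $A$ commutes with $U$,
we have $V^TAD = 0$. Using $W(V - M) = aV(I - H) - D$ and (\ref{eqnNormal}),
\[
  \langle V - M, AM \rangle_W
  = \tr\big(V^TAV\, D^TD\big) - \tr\big(D^TAD\big)
  \ge \lambda_q d - \lambda_{q+1} d
  = \Delta d .
\]
Next, $\tr W = (2n/\kappa)(1 + \kappa/2)$ and
$\|M\|_F^2 \le p + d \le d\,(p + \epsilon)/\epsilon$. Applying the variance
condition with $Q = W$ to each column of $M$, and then (\ref{eqnParams}),
\[
  \eta\, \E\,\|\tilde A M\|_W^2
  \le \eta \sigma_a^2 \tr(W)\, \|M\|_F^2
  \le (1 + \kappa/2)\,\Delta d .
\]
Substituting both bounds into (\ref{eqnSquare}) and using $d \ge \Phi(Y)/2$,
\[
  \E\,\Phi\big((I + \eta \tilde A)Y\big)
  \le \Phi(Y) - (1 - \kappa/2)\,\eta\Delta d
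  \le \rho\,\Phi(Y). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemInit}]
Only the column space of $Y_0$ matters, so we may replace $Y_0$ by a standard
Gaussian matrix. In the basis $u_1, \ldots, u_n$, let $X$ be its first $q$ rows
and $N$ the rest, and put $G = X^TX/q$. Choosing $S = (X^TX)^{-1/2}$ and
$V = UY_0S$ in (\ref{eqnPhi}) gives $\Phi(Y_0) \le \|NS\|_F^2$. Given $X$, the
right side has mean $(n - q)\tr\big((X^TX)^{-1}\big) \le b\kappa \tr(G^{-1})$.
Since $\min\{1, s\} \le 2s/(1 + s)$ for $s \ge 0$,
\[
  \E\big[\min\{1, \Phi(Y_0)/b\} \,\big|\, X\big]
  \le \min\{1, \kappa \tr(G^{-1})\}
  \le f(G) := \frac{2\kappa}{\kappa + 1/\tr(G^{-1})}.
\]
By Cauchy--Schwarz, $1/\tr(G^{-1}) = \min\{\tr(C^TGC) : \tr C = 1\}$, the
minimum being attained at a multiple of $G^{-1}$. This is a minimum of linear
functions of $G$, so it is concave. Hence $f$ is convex on positive definite
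matrices.

Let $R$ consist of $p$ distinct rows of $X$, with indices chosen uniformly and
independently of $X$. Then $R$ is a standard Gaussian $p \times p$ matrix,
$\E[R^TR/p \mid X] = G$, and $\E G = I$. Put $B = \gamma p^{-1}(R^TR)^{-1}$.
Jensen's inequality and the bound $1 + \tr B \le \det(I + B)$ give
\[
  \kappa \le \frac{2\kappa}{\kappa + 1/p} = f(I)
  \le \E f(G)
  \le \E f(R^TR/p)
  = 2\,\E\left[1 - \frac{1}{1 + \tr B}\right]
  \le Z_p(\gamma),
\]
which proves both claims.
\end{proof}

\end{document}
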